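# Sharp limits for a weighted block-splitting iteration for the indefinite least squares problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameterized block-splitting iteration for the indefinite least squares problem has the optimal convergence factor $1-\sqrt{1-\mu_{\max}}$, where $\mu_{\max}$ is the largest eigenvalue of $(A_1^TA_1)^{-1}A_2^TA_2$. We ask how much is gained if each row of $A_2$ has its own parameter or, more generally, if the parameter is a symmetric weight matrix. Given $\mu_{\max}$, the rank of $A_2$, and an upper bound on the weight that exceeds the optimal scalar parameter, we find the exact minimum of the convergence factor over all problems and all such weights. It is attained by an explicit tridiagonal problem in which all rows but one share the same parameter. For weights with spectrum in $[0,2]$, reducing an energy norm of the worst initial error by a factor $\varepsilon$ takes at least $(\pi-o(1))/\sqrt{1-\mu_{\max}}$ iterations on every problem, as $\mu_{\max}\to1$ and $\varepsilon\to0$. The tridiagonal problems attain this count when $\sqrt{1-\mu_{\max}}\,\ln(1/\varepsilon)\to0$. If $\mu_{\max}\to1$ while the second eigenvalue stays fixed, weights in this range give no first-order gain in the convergence factor.

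## 1 Introduction

The indefinite least squares (ILS) problem is

$$\min_{x\in\mathbb R^n}(b-Ax)^TJ(b-Ax),\qquad A=\begin{pmatrix}A_1\\A_2\end{pmatrix},\quad b=\begin{pmatrix}b_1\\b_2\end{pmatrix},\quad J=\begin{pmatrix}I_p&0\\0&-I_q\end{pmatrix}.$$

Put $P=A_1^TA_1$ and $H=A^TJA=P-A_2^TA_2$. Our standing assumptions are that $A_2$ has rank $r\ge1$ and that $H$ is symmetric positive definite (SPD). The solution $x^*$ is then unique, and the nonzero eigenvalues of $Q=P^{-1}A_2^TA_2$ satisfy

$$1>\mu_{\max}=\mu_1\ge\dots\ge\mu_r>0.$$

Direct solvers were given by Chandrasekaran et al. [3] and Bojanczyk et al. [1]. For large problems, Liu and Li [16] used preconditioned conjugate gradients, Liu and Liu [17] block SOR, and Song [20] USSOR. Block preconditioners were built by Xin and Meng [22] and by Li et al. [15]. Inexact, block-regularized and double splittings appear in [12, 13, 14].

In [18], Salkuyeh worked with the equivalent system

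$$\mathcal A\mathbf x\equiv\begin{pmatrix}P&0&I\\A_2&I&0\\0&-A_2^T&I\end{pmatrix}\begin{pmatrix}x\\\delta_2\\\hat\delta_1\end{pmatrix}=\begin{pmatrix}A_1^Tb_1\\b_2\\0\end{pmatrix}.$$

His parameterized block-splitting (PBS) method is the case $W=\alpha I$ of the stationary iteration defined by

$$\mathcal M_W=\begin{pmatrix}P&0&0\\WA_2&I&0\\0&-A_2^T&I\end{pmatrix},\qquad \mathcal G_W=I-\mathcal M_W^{-1}\mathcal A. \tag{1}$$

He showed that a positive $\alpha$ gives convergence exactly when $\alpha<1+1/\mu_{\max}$. He also found the optimal parameter and convergence factor,

$$\alpha_{opt}(\mu)=\frac2{1+\sqrt{1-\mu}},\qquad \rho_0(\mu)=1-\sqrt{1-\mu},\qquad \mu=\mu_{\max}. \tag{2}$$

The same factor is known for Nesterov's extrapolation of a linear iteration [10, 11]. Write $s=\sqrt{1-\mu_{\max}}$. By Young's theory [23], optimal two-block SOR in the unknowns $x,\delta_2$ has the smaller factor $(1-s)/(1+s)$.

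In this paper we determine how far (2) can be improved by a symmetric weight $W$. A diagonal weight gives each row of $A_2$ its own parameter and leaves the cost of a step unchanged. There are three results.

1. *The best convergence factor* (Theorems 1 and 2). Fix $\mu_{\max}=\mu$, the rank $r$ and a number $\bar\alpha>\alpha_{opt}(\mu)$. Over all such problems and all symmetric $W$ with eigenvalues at most $\bar\alpha$, the minimum $\rho_*$ of $\rho(\mathcal G_W)$ is given by
$$\int_0^{\rho_*}\frac{d\lambda}{\lambda^2-\bar\alpha\mu\lambda+(\bar\alpha-1)\mu}=\frac1r\int_0^{1-\sqrt{1-\mu}}\frac{d\lambda}{\lambda^2-\bar\alpha\mu\lambda+(\bar\alpha-1)\mu}.$$
It is attained with $A_1$ bidiagonal, $A_2=I$ and $W=\operatorname{diag}(\alpha_1,\bar\alpha,\dots,\bar\alpha)$. For $\bar\alpha=2$ and $r\ge2$ it is below the SOR factor. For fixed $r$ and $s\to0$, we have $1-\rho_*\sim s\cot(\pi/4r)$ if $\bar\alpha=2$, while $1-\rho_*$ has order $s^{1/r}$ for each fixed $\bar\alpha>2$.

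2. *The best iteration count* (Theorems 3 and 4). Let $s\to0$ and $\varepsilon\to0$. A scalar parameter needs at least $(1-o(1))\ln(1/\varepsilon)/s$ steps to reduce every error by the factor $\varepsilon$ in the energy norm of Section 3. A weight with spectrum in $[0,2]$ needs at least $(\pi-o(1))/s$ steps on every problem. Our example needs only $(\pi+o(1))/s$ steps, provided that $s\ln(1/\varepsilon)\to0$.

3. *An obstruction* (Theorem 5). If $\mu_2$ is fixed and $s\to0$, the best factor over weights with spectrum in $[0,2]$ is $1-s-\frac{2\mu_2}{1-\mu_2}s^2+O(s^3)$, whatever the rank $r\ge2$.

These results concern the stationary iteration. We claim no advantage over conjugate gradients or GMRES.

Matrix-weighted block splittings for the ILS problem are the subject of a paper by Hashemi Sababe [9]. We have not had access to its text, and we do not claim the idea of a matrix weight. The closest theory that we know concerns damped oscillators. Freitas and Lancaster [6] optimize the spectral abscissa over damping matrices, and multiple eigenvalues are typical of such optima [2]. Tridiagonal systems with one damper and a prescribed spectrum go back to Schwarz [19] and Veselić [21]. Our example is a discrete relative of the string with an absorbing end [4]. It is built from the extremal matrix in the resolvent inequality of Davies and Simon [5], whose sharp constant in dimension $n$ is $\cot(\pi/4n)$. The proof of Theorem 3 uses the embedding of a contraction in a shift, as Haagerup and de la Harpe [8] do for nilpotent operators.

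We write $(x;y)$ for a stacked vector, $\|\cdot\|$ for the Euclidean norm and $\rho(\cdot)$ for the spectral radius. The relation $X\preceq Y$ means that $Y-X$ is positive semidefinite. The imaginary unit is $\mathrm i$, and $\operatorname{Arg}$ and $\operatorname{Log}$ are principal values. A *weight* is always a real symmetric $q\times q$ matrix.

Section 2 treats the convergence factor. Section 3 gives bounds that do not depend on the rank. Section 4 contains examples, and Section 5 concludes.

## 2 The weighted iteration method

Written out, the iteration (1) is

$$\begin{cases}Px^{(k+1)}=A_1^Tb_1-\hat\delta_1^{(k)},\\ \delta_2^{(k+1)}=b_2-WA_2x^{(k+1)}+(W-I)A_2x^{(k)},\\ \hat\delta_1^{(k+1)}=A_2^T\delta_2^{(k+1)}.\end{cases} \tag{3}$$

Let $A_2P^{-1/2}=U\Sigma\tilde U^T$ be a compact singular value decomposition, and put

$$C=\Sigma^2=\operatorname{diag}(\mu_1,\dots,\mu_r),\qquad \hat W=U^TWU.$$

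The eigenvalues of $\hat W$ lie between the extreme eigenvalues of $W$. Two lemmas are needed.

**Lemma 1.** *The eigenvalues of $\mathcal G_W$ are $0$ and the zeros $\lambda_1,\dots,\lambda_{2r}$ of $\det L(\lambda)$, where*

$$L(\lambda)=\lambda^2I-(\lambda-1)\Sigma\hat W\Sigma-C.$$

*The matrix $\ell(w)=C^{-1}-w^2I-w(1-w)\hat W$ satisfies*

$$\det\ell(w)=\frac1{\det C}\prod_{i=1}^{2r}(1-\lambda_iw). \tag{4}$$

*Proof.* We have

$$\mathcal M_W(\lambda I-\mathcal G_W)=\begin{pmatrix}\lambda P&0&I\\((\lambda-1)W+I)A_2&\lambda I&0\\0&-\lambda A_2^T&\lambda I\end{pmatrix}.$$

Eliminating the last two block unknowns shows that the determinant of this matrix is

$$\lambda^q\det\big(\lambda^2P-A_2^T((\lambda-1)W+I)A_2\big)=\lambda^{q+2n-2r}\det P\,\det L(\lambda).$$

This gives the first claim. Equation (4) follows from $\ell(w)=w^2\Sigma^{-1}L(1/w)\Sigma^{-1}$. ∎

**Remark 1.** Let $L(\lambda)v=0$ with $\|v\|=1$. Then $\lambda^2-\alpha\mu\lambda+(\alpha-1)\mu=0$, where $\mu=v^*Cv\in(0,\mu_{\max}]$ and $\alpha$ is a Rayleigh quotient of $\hat W$. If $0\le\alpha<1+1/\mu_{\max}$, then $|(\alpha-1)\mu|<1$ and $|\alpha\mu|<1+(\alpha-1)\mu$, so $|\lambda|<1$. Hence (3) converges for every weight with spectrum in $[0,1+1/\mu_{\max})$.

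Let $\Pi=\operatorname{diag}(1,0,\dots,0)$ have order $r$. Let $B$ be the upper bidiagonal matrix of order $r$ with

$$B_{ii}=c_{2i-1},\qquad B_{i,i+1}=c_{2i},\qquad c_k=\sqrt{\frac{4r^2-k^2}{4k^2-1}}.$$

Finally, let $S_N$ be the $N\times N$ matrix with $(i,l)$ entry $\operatorname{sgn}(i-l)$. The next lemma collects classical facts.

**Lemma 2.** *(i) $\|S_N\|=\cot(\pi/2N)$.*

*(ii) The matrix $Z=\begin{pmatrix}2r\Pi&B^T\\-B&0\end{pmatrix}$ satisfies*

$$\det(zI-Z)=\det(z^2I-2rz\Pi+B^TB)=(z-1)^{2r}.$$

*Proof.* (i) For each of the $N$ solutions of $z^N=-1$, the vector $(z^i)_{i=1}^N$ is an eigenvector of $S_N$ with eigenvalue $(z+1)/(z-1)$. The largest modulus is $\cot(\pi/2N)$, and $S_N$ is normal.

(ii) Let $N=2r$. The monic orthogonal polynomials $\pi_0,\dots,\pi_{N-1}$ for counting measure on $\{1,\dots,N\}$ are the discrete Chebyshev polynomials. They satisfy (see [7])

$$\frac{\|\pi_k\|^2}{\|\pi_{k-1}\|^2}=\frac{k^2(N^2-k^2)}{4(4k^2-1)}.$$

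Since $(S_Nf)(i+1)-(S_Nf)(i)=f(i)+f(i+1)$, the vector $S_N\pi_{k-1}$ is a polynomial of degree $k$ with leading coefficient $2/k$. In the basis $\pi_k/\|\pi_k\|$, the skew-symmetric matrix $S_N$ is therefore tridiagonal with subdiagonal entries $c_k$. In the same basis the all-ones matrix $\mathbf 1\mathbf 1^T$ is $\operatorname{diag}(N,0,\dots,0)$.

List the even degrees first and adjust the signs of the basis vectors. This shows that $Z$ is orthogonally similar to $\mathbf 1\mathbf 1^T+S_N$, which is triangular with unit diagonal. (It is the transposed extremal matrix of [5].) Hence $\det(zI-Z)=(z-1)^{2r}$. The other equality follows by taking a Schur complement. ∎

We now define the function that gives the optimum. Fix $0<\mu<1$ and $\bar\alpha>\alpha_{opt}=\alpha_{opt}(\mu)$. Put $\beta=\bar\alpha-1$ and $\rho_0=\rho_0(\mu)$. The characteristic polynomial of the scalar method with parameter $\bar\alpha$ is

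$$\psi(\lambda)=\lambda^2-\bar\alpha\mu\lambda+\beta\mu=(\lambda-\rho_0)^2+\mu(\bar\alpha-\alpha_{opt})(1-\lambda). \tag{5}$$

It is positive for $\lambda\le1$. So for every real $\nu\ge1$ there is a unique $\rho_*=\rho_*(\mu,\bar\alpha,\nu)\in(0,\rho_0]$ with

$$F(\rho_*)=\frac{F(\rho_0)}{\nu},\qquad F(\rho)=\int_0^\rho\frac{d\lambda}{\psi(\lambda)}. \tag{6}$$

This number depends continuously on $\bar\alpha$.

Let $w_1,w_2$ be the reciprocals of the zeros of $\psi$, and set

$$\varphi(w)=\bar\alpha w-\beta w^2,\qquad t(w)=w(1-w),\qquad t_i=t(w_i),\qquad w_0=\frac{w_1+w_2}2=\frac{\bar\alpha}{2\beta}.$$

Direct calculation and (5) give

$$\varphi(w_i)=\frac1\mu,\qquad t_1-t_2=\frac{w_2-w_1}\beta,\qquad (1-\rho_0w_i)^2=\mu(\bar\alpha-\alpha_{opt})\,t_i. \tag{7}$$

If the $w_i$ are real, they lie in $(0,1)$. Otherwise $|w_i|^{-2}=\psi(0)>\rho_0^2$. In both cases $|w_i|<1/\rho_0$, and hence $w_0<1/\rho_0$. For fixed $\mu$, we have $w_1=w_2$ for only one admissible value of $\bar\alpha$.

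Define $\chi(\lambda)=(1-\lambda w_1)/(1-\lambda w_2)$. Since $\psi(\lambda)=\beta\mu(1-\lambda w_1)(1-\lambda w_2)$, differentiation and (7) yield

$$\operatorname{Log}\chi(\rho)=\beta\mu(w_2-w_1)F(\rho)\quad(0\le\rho\le\rho_0),\qquad \chi(\rho_0)^2=\frac{t_1}{t_2}. \tag{8}$$

**Theorem 1.** *Let $1\le j\le r$ and $\bar\alpha>\alpha_{opt}(\mu_j)$. Every weight $W\preceq\bar\alpha I$ satisfies*

$$\rho(\mathcal G_W)\ge\rho_*(\mu_j,\bar\alpha,r/j).$$

*Proof.* Use the notation above with $\mu=\mu_j$. By continuity we may increase $\bar\alpha$ slightly, and so assume that $V=\bar\alpha I-\hat W$ is SPD and that $w_1\ne w_2$. We may also assume that $\rho:=\rho(\mathcal G_W)<\rho_0$. We must show that $rF(\rho)\ge jF(\rho_0)$.

In this notation,

$$\ell(w)=C^{-1}-\varphi(w)I+t(w)V. \tag{9}$$

For real $y$, let $h_1(y)\le\dots\le h_r(y)$ be the eigenvalues of $V^{-1/2}(C^{-1}-yI)V^{-1/2}$. Whenever $\varphi(w)$ is real,

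$$\det\ell(w)=\det V\prod_{i=1}^r\big(h_i(\varphi(w))+t(w)\big). \tag{10}$$

By Sylvester's law of inertia, $h_i(1/\mu)\le0$ for $i\le j$. By (4), $\ell(w)$ is nonsingular for $0\le w\le1/\rho_0$, and $\ell(0)$ is SPD. Hence $\ell(w)$ is SPD on this interval, and all factors in (10) are positive there.

*Case 1: $0<w_1<w_2<1$.* Here $t_1>t_2>0$ by (7). Each quotient $(h_i(1/\mu)+t_1)/(h_i(1/\mu)+t_2)$ is at least $1$. For $i\le j$ it is at least $t_1/t_2$. By (4), (8) and (10),

$$\prod_{i=1}^{2r}\chi(\lambda_i)=\frac{\det\ell(w_1)}{\det\ell(w_2)}\ge\chi(\rho_0)^{2j}.$$

The function $\chi(\lambda)=1+(w_2-w_1)\lambda/(1-\lambda w_2)$ has nonnegative Taylor coefficients, so $|\chi(\lambda_i)|\le\chi(\rho)$. Thus $\chi(\rho)^r\ge\chi(\rho_0)^j$, and (8) gives the claim.

*Case 2: $w_1=\bar w_2=w_0-\mathrm i\xi_1$ with $\xi_1>0$.* On the segment $w=w_0-\mathrm i\xi$, $0\le\xi\le\xi_1$, we have

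$$\varphi(w)=\beta(w_0^2+\xi^2),\qquad \operatorname{Im}t(w)=\xi/\beta,\qquad \operatorname{Re}(1-\lambda_iw)>0.$$

So the factors in (10) are positive for $\xi=0$ and lie in the open upper half-plane for $\xi>0$. It follows that

$$\sum_{i=1}^{2r}\operatorname{Arg}(1-\lambda_iw)\qquad\text{and}\qquad\sum_{i=1}^r\operatorname{Arg}\big(h_i(\varphi(w))+t(w)\big)$$

are continuous arguments of $\det\ell(w)$ on the segment. Both vanish at $\xi=0$, the first because the $\lambda_i$ are closed under conjugation. The two sums are therefore equal.

At $w=w_1$, every term of the second sum is positive, and the first $j$ terms are at least $\operatorname{Arg}t_1$. By (7),

$$\operatorname{Arg}t_1=2\operatorname{Arg}(1-\rho_0w_1)=\operatorname{Arg}\chi(\rho_0).$$

Using conjugation symmetry again, we obtain

$$\sum_{i=1}^{2r}\operatorname{Arg}\chi(\lambda_i)=2\sum_{i=1}^{2r}\operatorname{Arg}(1-\lambda_iw_1)\ge2j\operatorname{Arg}\chi(\rho_0).$$

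In particular $\rho>0$. The Möbius map $\chi$ sends the real line into the unit circle. It sends the disc $|\lambda|\le\rho$ onto a disc that does not meet $(-\infty,0]$. By conformality, the boundary of the image disc crosses the unit circle at right angles at $\chi(\pm\rho)$. The rays from the origin through these two points are thus tangent to it, and so $\operatorname{Arg}\chi(\lambda_i)\le\operatorname{Arg}\chi(\rho)$. Hence $r\operatorname{Arg}\chi(\rho)\ge j\operatorname{Arg}\chi(\rho_0)$, and (8) gives the claim. ∎

The bound for $j=1$ is attained for all admissible data.

**Theorem 2.** *Let $0<\mu<1$, $\bar\alpha>\alpha_{opt}(\mu)$ and $r\ge1$. Put $\rho_*=\rho_*(\mu,\bar\alpha,r)$ and $a=1/\rho_*-w_0>0$. Define the $r\times r$ matrices*

$$M=(\beta^{-1}I+2ra\Pi)^{-1},\qquad W=I+M,\qquad P=M^{1/2}\big(w_0^2I+2raw_0\Pi+a^2B^TB\big)M^{1/2}. \tag{11}$$

*Let $A_1$ be the bidiagonal Cholesky factor of $P$, and let $A_2=I_r$. Then $H$ is SPD, $\mu_{\max}=\mu$, and $W=\operatorname{diag}(\alpha_1,\bar\alpha,\dots,\bar\alpha)$ with $1<\alpha_1<\bar\alpha$. Moreover, $\lambda_1=\dots=\lambda_{2r}=\rho_*$.*

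*Consequently, $\rho_*$ is the minimum of $\rho(\mathcal G_W)$ over all ILS problems with $\mu_{\max}=\mu$ and $\operatorname{rank}A_2=r$ and all weights $W\preceq\bar\alpha I$.*

*Proof.* It is clear from (11) that $W$ has the stated form and that $P$ is tridiagonal and SPD. The proof of Lemma 1 does not use the definiteness of $H$, so the lemma applies, with $P=UC^{-1}U^T$. Put $z=(w-w_0)/a$. Since $I+M^{-1}=2w_0I+2ra\Pi$,

$$U\ell(w)U^T=P-wW+w^2M=a^2M^{1/2}(z^2I-2rz\Pi+B^TB)M^{1/2}.$$

By Lemma 2, $\det\ell(w)$ is a nonzero multiple of $(1-\rho_*w)^{2r}$. So all $\lambda_i$ equal $\rho_*$. In particular $\ell$ is nonsingular on $[0,1]$. As $\ell(0)$ is SPD, so is $H=P-I=U\ell(1)U^T$.

Next we show that $\mu$ is an eigenvalue of $Q=P^{-1}$. By continuity in $\bar\alpha$ we may assume that $w_1\ne w_2$. By (7) and (9),

$$U\ell(w_i)U^T=P-\mu^{-1}I+t_i(\bar\alpha-\alpha_1)\Pi.$$

Since $\Pi$ has rank one, there is a number $c$ such that

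$$\det\ell(w_i)=\det(P-\mu^{-1}I)+c\,t_i,\qquad i=1,2.$$

On the other hand, (6) and (8) give

$$\frac{\det\ell(w_1)}{\det\ell(w_2)}=\chi(\rho_*)^{2r}=\chi(\rho_0)^2=\frac{t_1}{t_2}.$$

As $t_1\ne t_2$, this forces $\det(P-\mu^{-1}I)=0$. So $\mu=\mu_j$ for some $j$. Theorem 1 now gives $\rho_*(\mu,\bar\alpha,r)\ge\rho_*(\mu,\bar\alpha,r/j)$, which holds only for $j=1$. Thus $\mu_{\max}=\mu$, and the last assertion follows from Theorem 1. ∎

**Corollary 1.** *Let $\mu=\sin^2\vartheta$ with $0<\vartheta<\pi/2$, let $s=\sqrt{1-\mu}$, and let $\rho_*=\rho_*(\mu,\bar\alpha,r)$.*

*(i) If $\bar\alpha=2$, then*

$$\rho_*=\frac1{1+\cot\vartheta\,\cot(\vartheta/2r)}.$$

*For $r\ge2$ this is smaller than $(1-s)/(1+s)$.*

*(ii) If $\bar\alpha=2$ or $\bar\alpha=1+1/\mu$, then $1-\rho_*=s\cot(\pi/4r)+O(s^2)$ as $s\to0$ with $r$ fixed.*

*(iii) If $\bar\alpha>2$ and $r$ are fixed, then $1-\rho_*\sim\big(\frac{\bar\alpha-2}{\bar\alpha-1}\big)^{1-1/r}s^{1/r}$ as $s\to0$.*

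*Proof.* When $w_1=w_0-\mathrm i\xi_1$ is not real, (6) reads $2r\operatorname{Arg}(1-\rho_*w_1)=\operatorname{Arg}t_1$. That is,

$$\frac1{\rho_*}=w_0+\xi_1\cot\frac{\operatorname{Arg}t_1}{2r}.$$

For $\bar\alpha=2$ we have $w_0=1$, $\xi_1=\cot\vartheta$ and $\operatorname{Arg}t_1=\vartheta$. Also $(1+s)/(1-s)=1+2\cot\vartheta\cot(\vartheta/2)$ and $\cot(\vartheta/4)>2\cot(\vartheta/2)$. This proves (i) and the first case of (ii).

For $\bar\alpha=1+1/\mu$ we have $w_0=1-s^2/2$, $|w_1|=1$ and $t_1=1-\mu w_1$. Hence $\xi_1=s+O(s^3)$ and $\operatorname{Arg}t_1=\pi/2+O(s)$, which gives the second case.

In (iii) the roots are real for small $s$, with $w_1\to1/\beta$ and $1-w_2=O(s^2)$. Thus $1/\chi(\rho_0)\sim s/(1-1/\beta)$. The claim follows from $\chi(\rho_*)=\chi(\rho_0)^{1/r}$. ∎

**Remark 2.** Direct sums of the example show that Theorem 1 is sharp whenever $j$ divides $r$. The restriction $\bar\alpha>\alpha_{opt}$ excludes no improvement of (2). Indeed, if $W\preceq\alpha_{opt}(\mu_1)I$, then the $(1,1)$ entry of $\ell(1/\rho_0(\mu_1))$ is nonpositive. So $\ell$ is singular somewhere in $(0,1/\rho_0(\mu_1)]$, and $\rho(\mathcal G_W)\ge\rho_0(\mu_1)$.

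## 3 Weights with spectrum in $[0,2]$

By Remark 1, weights with $0\preceq W\preceq2I$ give convergence on every ILS problem. They also include all the optimal scalar parameters. In Corollary 1(i) the factor tends to $0$ as $r\to\infty$, but it belongs to a multiple eigenvalue and need not describe a finite run. We therefore count iterations.

Assume that $\hat\delta_1^{(0)}=A_2^T\delta_2^{(0)}$. This holds for the zero initial guess, and it holds after one step from any guess. Put

$$e^{(k)}=x^{(k)}-x^*,\qquad g^{(k)}=b_2-A_2x^{(k)}-\delta_2^{(k)}.$$

Then (3) becomes

$$Pe^{(k+1)}=A_2^T\big(A_2e^{(k)}+g^{(k)}\big),\qquad g^{(k+1)}=(W-I)A_2\big(e^{(k+1)}-e^{(k)}\big). \tag{12}$$

Let $\mathcal T$ be the linear map $(e^{(k)};g^{(k)})\mapsto(e^{(k+1)};g^{(k+1)})$. Define the energy norm, which does not depend on $W$, and the iteration count by

$$\|(e;g)\|_E^2=e^*He+\|g\|^2,\qquad k_\varepsilon=\min\{k:\|\mathcal T^k\|_E\le\varepsilon\}.$$

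With $d=e^{(k+1)}-e^{(k)}$, (12) gives $He^{(k)}=A_2^Tg^{(k)}-Pd$. Expanding the squares, we find

$$(e^{(k+1)})^THe^{(k+1)}+\|A_2d\|^2=\|(e^{(k)};g^{(k)})\|_E^2-d^THd-\|A_2d-g^{(k)}\|^2. \tag{13}$$

Hence $\|\mathcal T\|_E\le1$ when $0\preceq W\preceq2I$.

The maps $\mathcal T$ and $\mathcal G_W$ have the same nonzero eigenvalues. By (2), every positive scalar parameter therefore has

$$k_\varepsilon\ge\frac{\ln(1/\varepsilon)}{-\ln(1-s)}. \tag{14}$$

In the rest of the paper $\sigma=\sqrt{(1-\mu_{\max})/\mu_{\max}}$, so that $\sigma\sim s$ as $\mu_{\max}\to1$.

**Theorem 3.** *For every ILS problem, every weight $0\preceq W\preceq2I$ and every $0<\varepsilon\le1/4$,*

$$k_\varepsilon\ge\frac{\pi}{\sigma\,(1+2\pi\varepsilon+\pi\sigma)}.$$

*Proof.* Let $k=k_\varepsilon$ and $\mathcal S=\sum_{l\ge1}\mathcal T^l$. Since $\|\mathcal T^l\|_E\le\varepsilon^{\lfloor l/k\rfloor}$, we have $\|\mathcal S\|_E\le k/(1-\varepsilon)\le2k$. We work with complex vectors and the inner product of the energy norm.

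Let $\mathbf v=(e;g)$ and $\mathcal S\mathbf v=(e';g')$. Summing (12) over all steps gives

$$g'=-(W-I)A_2e,\qquad He'=A_2^T\big((2I-W)A_2e+g\big).$$

With $y=A_2e$, it follows that

$$\langle\mathcal S\mathbf v,\mathbf v\rangle=y^*(2I-W)y+y^*g-g^*(W-I)y. \tag{15}$$

Choose a real $e$ with $Qe=\mu_{\max}e$ and $e^THe=1$. Then $u=\sigma A_2e$ is a unit vector. Put $\omega=u^TWu$. For $\mathbf v=(e;0)$, (15) gives $(2-\omega)/\sigma^2\le2k$. For the unit vector $\mathbf v=(e;\mathrm iu)/\sqrt2$, it then gives

$$\operatorname{Im}\langle\mathcal S\mathbf v,\mathbf v\rangle=\frac\omega{2\sigma}\ge\frac1\sigma-k\sigma. \tag{16}$$

We now bound the same quantity from above. Let $\mathcal T^\dagger$ be the adjoint of $\mathcal T$ in the energy inner product, and set $f_i=(I-\mathcal T^\dagger\mathcal T)^{1/2}\mathcal T^i\mathbf v$. By telescoping,

$$\sum_{i\ge0}\langle f_{i+l},f_i\rangle=\langle\mathcal T^l\mathbf v,\mathbf v\rangle,\qquad \sum_{i\ge l}\|f_i\|_E^2=\|\mathcal T^l\mathbf v\|_E^2.$$

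Thus $\langle\mathcal S\mathbf v,\mathbf v\rangle=\sum_{0\le i<l}\langle f_l,f_i\rangle$. By Lemma 2(i), the terms with $l<k$ have total imaginary part

$$\frac1{2\mathrm i}\sum_{0\le i,l<k}\operatorname{sgn}(l-i)\langle f_l,f_i\rangle\le\frac12\|S_k\|\sum_{i<k}\|f_i\|_E^2\le\frac k\pi.$$

By the Cauchy–Schwarz inequality, $\sum_{jk\le i<(j+1)k}\|f_i\|_E\le\sqrt k\,\varepsilon^j$ for each $j\ge0$. So the terms with $l\ge k$ contribute at most

$$\Big(\sum_{i\ge0}\|f_i\|_E\Big)\Big(\sum_{l\ge k}\|f_l\|_E\Big)\le\frac{k\varepsilon}{(1-\varepsilon)^2}\le2k\varepsilon.$$

Together with (16), these bounds give $1/\sigma\le k(1/\pi+2\varepsilon+\sigma)$. ∎

The next theorem shows that the constant $\pi$ is sharp.

**Theorem 4.** *Take the problem and the diagonal weight of Theorem 2 with $\bar\alpha=2$. For all $k\ge0$ and $0<\theta<1$,*

$$\|\mathcal T^{k+1}\|_E\le\frac{1-\theta}{2\theta}\Big(\frac{1+\theta}{1-\theta}\Big)^{2r}(1+a\theta)^{-k}. \tag{17}$$

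*If $r=\lceil1/\sigma\rceil$, then $k_\varepsilon\le5r+4\ln(1/\varepsilon)+2$ for all $0<\varepsilon<1$. For this choice of $r$,*

$$k_\varepsilon\sim\frac\pi{\sqrt{1-\mu}}\qquad\text{whenever }\mu\to1,\ \ \varepsilon\to0\ \text{ and }\ \sqrt{1-\mu}\,\ln(1/\varepsilon)\to0.$$

*Proof.* Here $\beta=w_0=1$, so (11) gives $M^{-1}=I+2ra\Pi$ and $H=a^2M^{1/2}B^TBM^{1/2}$. Solving (12) for the old iterate yields

$$g^{(k)}=He^{(k+1)}+M^{-1}g^{(k+1)},\qquad e^{(k)}=e^{(k+1)}-M^{-1}g^{(k+1)}.$$

Hence the vectors $\mathbf z_k=(M^{-1/2}g^{(k)};\,aBM^{1/2}e^{(k)})$ satisfy $\mathbf z_k=(I+aZ)\mathbf z_{k+1}$. As $0\preceq M\preceq I$, we have $\|(e^{(k)};g^{(k)})\|_E\le\|\mathbf z_k\|$, and (13) gives $\|\mathbf z_1\|\le\|(e^{(0)};g^{(0)})\|_E$. Therefore

$$\|\mathcal T^{k+1}\|_E\le\|(I+aZ)^{-k}\|.$$

Since $Z+Z^T\succeq0$, the matrix $Y=(Z-I)(Z+I)^{-1}$ has norm at most $1$. By Lemma 2(ii), $Y^{2r}=0$. Moreover,

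$$(I+aZ)^{-k}=f(Y),\qquad f(z)=\Big(1+a\,\frac{1+z}{1-z}\Big)^{-k},$$

and $f$ is analytic in the unit disc. On the circle $|z|=\tau:=(1-\theta)/(1+\theta)$ we have $\operatorname{Re}\frac{1+z}{1-z}\ge\theta$. By Cauchy's estimate, the $i$th Taylor coefficient of $f$ has modulus at most $\tau^{-i}(1+a\theta)^{-k}$. Summing over $0\le i<2r$ proves (17).

Let $r=\lceil1/\sigma\rceil$. By Corollary 1(i),

$$a=\sigma\cot(\vartheta/2r)\ge\sigma\cot(\pi/4r)\ge\sigma r\ge1.$$

With $\theta=1/3$, (17) gives $\|\mathcal T^{k+1}\|_E\le4^r(3/4)^k$, and the first bound on $k_\varepsilon$ follows.

In the stated limit, $\sigma r\to1$ and $a\to4/\pi$. For each fixed $\theta$, (17) gives

$$\limsup\sigma k_\varepsilon\le\frac{2\ln\frac{1+\theta}{1-\theta}}{\ln(1+4\theta/\pi)}.$$

The right-hand side tends to $\pi$ as $\theta\to0$. Theorem 3 gives $\liminf\sigma k_\varepsilon\ge\pi$. ∎

The last theorem shows that a first-order gain in the convergence factor needs at least two eigenvalues of $Q$ near $1$.

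**Theorem 5.** *Let $r\ge2$, and suppose that $\eta=s/(1-\mu_2)\le1/15$. Every weight $0\preceq W\preceq2I$ satisfies*

$$\rho(\mathcal G_W)\ge1-\frac s{\sqrt{1-\kappa}},\qquad \kappa=\frac{4\mu_2\eta}{(1-5\eta)^2}. \tag{18}$$

*If $\mu_2$ is fixed and $s\to0$, then*

$$\min_{0\preceq W\preceq2I}\rho(\mathcal G_W)=1-s-\frac{2\mu_2}{1-\mu_2}s^2+O(s^3), \tag{19}$$

*where the implied constant depends only on $\mu_2$.*

*Proof.* Put $K=I-C$, $V=2I-\hat W$ and $D=2I-\Sigma\hat W\Sigma=2K+\Sigma V\Sigma$. Then $0\preceq D\preceq2I$ and

$$R(z):=L(1-z)=z^2I-zD+K.$$

Let $c=s/\sqrt{1-\kappa}$. To prove (18) it suffices to find a zero of $\det R$ in the disc $|z|\le c$. Since $\kappa\le3/5$ and $s\le1/15$, we have $c\le2s$ and $c^2+2c\le5s$.

Partition all matrices after the first row and column. If $D_{11}\ge2s$, then $R_{11}(s)\le0$. As $R(0)$ is SPD, $\det R$ then has a zero in $(0,s]$. So assume that $D_{11}<2s$. From $V^2\preceq2V$ we get $\|V_{21}\|^2\le2V_{11}$, and therefore

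$$\|D_{21}\|^2\le2\mu_1\mu_2V_{11}\le2\mu_2D_{11}<4\mu_2s.$$

For $|z|\le c$ we can write $R_{22}(z)=K_{22}^{1/2}(I+X)K_{22}^{1/2}$ with $\|X\|\le5\eta<1$. Set

$$v=(1;v'),\qquad v'=zR_{22}(z)^{-1}D_{21}.$$

Then $R(z)v=(f(z);0)$, where the Schur complement $f(z)=v^*R(z)v$ is analytic on the closed disc. On the circle $|z|=c$,

$$v^*Kv=s^2+\|K_{22}^{1/2}v'\|^2\le s^2+\frac{c^2\|D_{21}\|^2}{(1-\mu_2)(1-5\eta)^2}<s^2+\kappa c^2=c^2.$$

Since $v^*v\ge1$, the number

$$\operatorname{Im}\frac{f(z)}z=\Big(v^*v-\frac{v^*Kv}{c^2}\Big)\operatorname{Im}z$$

has the sign of $\operatorname{Im}z$ on this circle.

Suppose that $f$ has no zero in the closed disc. As $f(0)=s^2$, we then have $f(\pm c)>0$. So $f(z)/z$ has winding number $+1$ about the origin along the circle. The argument principle gives $-1$, a contradiction. Thus $f$, and with it $\det R$, has a zero in the disc. This proves (18), and hence the lower bound in (19).

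For the upper bound take $W=U\hat WU^T$, where

$$\hat W=(2I_2-2uu^T)\oplus I_{r-2},\qquad u=(\sqrt\tau;\sqrt{1-\tau}),\qquad 0<\tau<1.$$

The second block contributes the eigenvalues $0$ and $\mu_3,\dots,\mu_r$. Put $\zeta=w-1$ and $\sigma_2^2=(1-\mu_2)/\mu_2$. The first block of $\ell(w)$ has determinant

$$(\sigma^2+\zeta^2)(\sigma_2^2-2\zeta-\zeta^2)-2\tau(\sigma_2^2-\sigma^2)\zeta(1+\zeta).$$

Substitute $\zeta=\sigma y$. For $(y,\sigma)$ near $(1,0)$ with $\sigma>0$, this determinant vanishes exactly when

$$\frac{2\tau}\sigma=y+\frac1y-\gamma\sigma(1+y^2)+O(\sigma^2),\qquad \gamma=1+\frac2{\sigma_2^2}.$$

The right-hand side is real analytic in $(y,\sigma)$. By the implicit function theorem, it has a critical point $y=1+\gamma\sigma+O(\sigma^2)$. Choose $\tau=\sigma+O(\sigma^2)$ so that this point is a root. It is then a double root, and the corresponding eigenvalue is

$$\frac1{1+\sigma y}=1-\sigma-\frac{2\sigma^2}{\sigma_2^2}+O(\sigma^3).$$

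The other two eigenvalues of the block tend to $\pm\sqrt{\mu_2}$ as $\sigma\to0$. Since $\sigma=s+O(s^3)$, this proves (19). ∎

## 4 Numerical examples

The numbers in this section are evaluations of the formulas and bounds above. They do not come from floating-point runs of the iteration.

**Example 1.** Take $r=2$, $\bar\alpha=2$ and $\mu=\sin^2(2\pi/5)\approx0.9045$. Then $a=1$, and (11) gives

$$P=\begin{pmatrix}2&2/\sqrt5\\2/\sqrt5&2\end{pmatrix},\qquad A_2=I_2,\qquad W=\begin{pmatrix}6/5&0\\0&2\end{pmatrix}.$$

One checks directly that

$$\det\big(P-wW+w^2(W-I)\big)=\Big(2-\frac65w+\frac15w^2\Big)(2-2w+w^2)-\frac45=\frac15(w-2)^4.$$

So $\rho(\mathcal G_W)=1/2$. The best scalar parameter gives $0.691$, and optimal two-block SOR gives $0.528$.

**Example 2.** Let $\mu_{\max}=0.9999$. The scalar factor is $0.990$ and the SOR factor is $0.980$. Table 1 lists the minimum in Theorem 2. The value $\bar\alpha=3$ lies outside the scalar convergence interval, yet the extremal weight uses it in all rows but one.

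*Table 1. Values of $\rho_*(0.9999,\bar\alpha,r)$.*

| | $r=1$ | $r=2$ | $r=10$ | $r=100$ |
|---|---|---|---|---|
| $\bar\alpha=2$ | 0.990 | 0.976 | 0.887 | 0.438 |
| $\bar\alpha=3$ | 0.990 | 0.924 | 0.489 | 0.074 |

**Example 3.** Let $\mu_{\max}=1-10^{-8}$ and $\varepsilon=10^{-11}$. By (14), every positive scalar parameter has $k_\varepsilon\ge2.53\times10^5$. By Theorem 3, every weight with spectrum in $[0,2]$ has $k_\varepsilon\ge3.14\times10^4$. For the problem of Theorem 4 with $r=10^4$, the bound (17) with $\theta=0.03$ gives $k_\varepsilon\le3.28\times10^4$.

## 5 Conclusions

For given $\mu_{\max}$, rank and upper bound $\bar\alpha>\alpha_{opt}$, equation (6) gives the smallest convergence factor that a symmetric weight can produce in the PBS iteration. On the extremal problem, two distinct row parameters do as well as any full symmetric weight with the same bound. Weights with spectrum in $[0,2]$ can remove the factor $\ln(1/\varepsilon)$ from the leading term of the iteration count on suitable problems, but asymptotically they cannot go below $\pi/\sqrt{1-\mu_{\max}}$ steps. When $\mu_{\max}$ alone approaches $1$, the scalar parameter of [18] is optimal among these weights to first order. Finding the best diagonal weight for an arbitrary given problem remains open.
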